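# An exact law of dimension reduction in deep neural networks with general synaptic correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field arguments predict that weak, uniform correlations among synapses lower the dimension of hidden representations. Here we prove an exact law for this dimension. It holds for binary and continuous synapses, at every gain, and for general correlation matrices, including strong local correlations. The depth may grow with the width. In the ordered phase and at criticality the dimension decays inversely with depth, with prefactors that differ by a factor of three, and the law holds up to the optimal order of depth. In the chaotic phase the dimension reaches a plateau. For the ordered phase we also determine the limit at the depth where mean-field theory breaks down.

*Introduction.*—The number of directions explored by population activity is a basic descriptor of a neural code. Huang [1] studied how it changes across a random layered network. Zhou and Huang [2] added a uniform correlation $q$ between receptive fields. They argued that $q$ must scale as $N^{-1/2}$ at width $N$, and derived a recursion in which the correlation speeds up dimension reduction. The derivation treats pre-activations as Gaussian, assumes self-averaging, and linearizes the activity variance. It gives no control of the error, at fixed or growing depth.

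Later work has mostly concerned independent receptive fields. At fixed depth, kernel spectra and their outliers are known rigorously [3], and linear recursions for the population covariance were proposed and partly proved [4]. A diverging outlier caused by spiked weights was analyzed for one layer [5]. For independent Gaussian weights, perturbation theory identifies depth over width as the expansion parameter [6], and diffusion limits exist for nearly linear activations [7]. The dimension of recurrent activity has been computed by cavity methods [8]. To our knowledge, these results do not determine the dimension of a deep nonlinear network with correlated receptive fields.

We prove the prediction of Ref. [2] with exact coefficients and extend it in two directions. First, the correlations need be neither uniform nor of order $N^{-1/2}$. Second, the depth may grow until the dimension is of order one. The proof expresses the dimension through fluctuations of overlaps between inputs, an idea familiar from recurrent networks [8]. The main task is to control these fluctuations while the activity variance itself decays exponentially.

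*Model.*—All layers have width $N$. Starting from $\mathbf h^0=\mathbf x$, the activities obey

$$
z_i^l=\frac g{\sqrt N}\sum_\mu w^l_{i\mu}h^{l-1}_\mu+b_i^l,\qquad h_i^l=\phi(z_i^l). \tag{1}
$$

Here $g>0$, and the biases are independent centered Gaussians of variance $\sigma_b>0$. The function $\phi$ is odd, smooth, and bounded together with each derivative. It has $\phi'>0$ and is concave on $[0,\infty)$. An example is $\tanh$.

All columns of all weight matrices are independent. A column is distributed as $\boldsymbol\zeta\sim\mathcal N(0,\Sigma)$, with $\Sigma_{ii}=1$, for continuous synapses, and as $\operatorname{sign}(\boldsymbol\zeta)$ for binary synapses [2,10]. The synaptic correlation $R_{ik}=\mathbb E\,w_{i\mu}w_{k\mu}$ equals $\Sigma_{ik}$ or $\frac2\pi\arcsin\Sigma_{ik}$, respectively. Our small parameter is

$$
\epsilon^2=\frac1{N^2}\sum_{i,k}R_{ik}^2\in[1/N,1]. \tag{2}
$$

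We assume that, for a constant $\underline c>0$,

$$
\Sigma\succeq\underline c\,I,\qquad \max_i\frac1N\sum_kR_{ik}^2\le\epsilon^2/\underline c. \tag{3}
$$

Thus each synapse has a private random component, and no neuron is far more correlated than the average.

Inputs are independent of the network and need not be Gaussian. For a fixed $K_0>0$, independent inputs $\mathbf x,\mathbf x'$, and every $p$, we assume the moment bounds

$$
\|x_\mu\|_p\le C_p,\qquad \big\||\mathbf x|^2/N-K_0\big\|_p+\|\mathbf x\cdot\mathbf x'/N\|_p\le C_p\epsilon. \tag{4}
$$

The setting of Ref. [2] is included. Its uniform correlation satisfies (3), and its Gaussian inputs satisfy (4) with probability tending to one over their Wishart covariance.

Let $\langle\cdot\rangle$ be the input average in a fixed network, and let $\mathbf C^l$ be the covariance of $\mathbf h^l$ under this average. The dimension is

$$
D^l=\frac{(\operatorname{tr}\mathbf C^l)^2}{\operatorname{tr}[(\mathbf C^l)^2]},
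$$

with $D^l=1$ if $\mathbf C^l=0$.

The prediction uses the usual mean-field iteration [9]. Put $S_0=K_0$, $s_l=\sigma_b+g^2S_{l-1}$ and $v_l=g^2K_{l-1}$. For independent $u\sim\mathcal N(0,s_l-v_l)$ and $y\sim\mathcal N(0,1)$, write $z=u+\sqrt{v_l}\,y$ and define

$$
\begin{aligned}
S_l&=\mathbb E\,\phi(z)^2, & K_l&=\mathbb E_u\operatorname{Var}_y\phi(z),\\
\eta_l&=\frac{v_l}{K_l}\,\mathbb E_u\big(\mathbb E_y\phi'(z)\big)^2, & \gamma_l&=\frac{\mathbb E_u\big(\operatorname{Var}_y\phi(z)\big)^2}{K_l^2}.
\end{aligned}\tag{5}
$$

Note that $s_l-v_l\ge\sigma_b$. Take a second, jointly Gaussian copy $z'=u'+\sqrt{v_l}\,y'$, with $(y,y')$ independent of $(u,u')$, $\mathbb E\,yy'=\rho$ and $\mathbb E\,uu'=\rho(s_l-v_l-\sigma_b)$. Set

$$
F_l(\rho)=\frac{\mathbb E_{u,u'}\big[\operatorname{Cov}_{y,y'}(\phi(z),\phi(z'))^2\big]}{K_l^2},\qquad
\nu_l=\frac{\gamma_l}N+\frac1{N^2}\sum_{i\ne k}F_l(R_{ik}). \tag{6}
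$$

The predicted inverse dimension is

$$
P_l=\eta_l^2P_{l-1}+\nu_l,\qquad P_0=1/D^0. \tag{7}
$$

**Theorem 1.** *Assume (3) and (4), and fix any $A>0$. For binary and continuous synapses, and all $1\le l\le\epsilon^{-A}$,*

$$
\mathbb E\min\{1,\,|P_lD^l-1|\}\le C\,P_l^{1/8}. \tag{8}
$$

*The constant depends only on $A,\phi,g,\sigma_b,K_0$ and the constants in (3) and (4).*

Thus, in this range of depths, Eq. (7) describes a typical network whenever it predicts a large dimension. The exponent $1/8$ has not been optimized.

*Results and Discussion.*—Consider first a uniform correlation $q\to0$. Then $\nu_l=\gamma_l/N+(1+o(1))\eta_l^2q^2$. For $q=r/\sqrt N$, the limiting normalized dimension $\tilde D^l=D^l/N$ satisfies

$$
1/\tilde D^l=\eta_l^2\big(1/\tilde D^{l-1}+r^2\big)+\gamma_l. \tag{9}
$$

This is the recursion of Ref. [2] with its two linearized coefficients replaced by exact ones. For continuous weights, the parameter called $r$ there is $g^2r$ here. Equation (9) can also be assembled from the heuristic iterations in the supplement of Ref. [2], so in this special case, at fixed depth, our contribution is the proof. The multiplier $\eta_l^2$ is strictly below one and does not depend on the synaptic correlations.

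The scale $N^{-1/2}$ is only a crossover. For $N^{-1/2}\ll q\ll1$ the law remains exact, and the dimension at fixed depth is of order $q^{-2}$. The law also covers correlations of order one, such as $\Sigma_{ik}=\rho^{|i-k|}$, for which the whole function $F_l$ matters. Since $F_l(\rho)\ge c\rho^2$, every admissible pattern lowers the predicted dimension, whatever its signs.

We next turn to large depth. Let $s_*=\lim s_l$ and

$$
\chi=g^2\,\mathbb E\,\phi'(\sqrt{s_*}\,y)^2 .
$$

The cases $\chi<1$, $\chi=1$ and $\chi>1$ are the ordered, critical and chaotic phases [9]. Let $\eta_*$ and $\nu_*$ be the limits of $\eta_l$ and $\nu_l$.

**Corollary.** *Let $\epsilon\to0$ and $l\to\infty$. Suppose that $l\epsilon^2\to0$ if $\chi\le1$, and that $l\le\epsilon^{-A}$ if $\chi>1$. Then, up to a factor tending to one in probability,*

$$
D^l\simeq\begin{cases}1/(l\nu_*), & \chi<1,\\ 3/(l\nu_*), & \chi=1,\\ (1-\eta_*^2)/\nu_*, & \chi>1.\end{cases} \tag{10}
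$$

For $\chi\le1$ the rate takes the closed form

$$
\nu_*=\frac1{N^2}\sum_{i,k}R_{ik}^2\,\frac{\mathbb E[\phi'(z_i)^2\phi'(z_k)^2]}{(\mathbb E\,\phi'(z_1)^2)^2},\qquad \mathbf z\sim\mathcal N\big(0,(s_*-\sigma_b)R+\sigma_bI\big). \tag{11}
$$

In the chaotic phase the dimension settles on a plateau that does not depend on the input. In all three phases, correlations multiply the prediction (10) by $\gamma_*/(N\nu_*)$, where $\gamma_*=\lim\gamma_l$. For the model of Ref. [2] this factor is $\gamma_*/(\gamma_*+\eta_*^2r^2)$.

For $\chi\le1$ the depth scale $\epsilon^{-2}$ is optimal, because at a large multiple of it Eq. (7) would give $D^l<1$. In the ordered phase we can describe this scale as well. Let $\mathbf B$ be an $n\times n$ matrix of independent standard Brownian motions. Let $d\mathbf M=2^{-1/2}\,d\mathbf B\,\mathbf M$ in the Itô sense, with $\mathbf M_0=I$, and put

$$
\mathcal P_{n,\tau}=\frac{\operatorname{tr}[(\mathbf M_\tau^{\rm T}\mathbf M_\tau)^2]}{(\operatorname{tr}\mathbf M_\tau^{\rm T}\mathbf M_\tau)^2}.
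$$

**Theorem 2.** *For each $\tau>0$, $\mathcal P_{n,\tau}$ converges in law as $n\to\infty$ to a variable $\mathcal P_\tau$. Assume (3), (4) and $\chi<1$. If $\epsilon\to0$ and $l\nu_*\to\tau$, then $1/D^l$ converges in law to $\mathcal P_\tau$.*

The activation, the inputs, the type of synapse and the whole correlation matrix therefore enter only through $\tau$. The diffusion itself is known: it is the linear case of the covariance equation of Ref. [7]. Universality of such ratios for long matrix products was argued in the study of quantum purification [11]. What is new is the convergence for nonlinear networks with correlated synapses, with the time scale (11).

*Summary.*—Synaptic correlations act on the dimension through one additive quantity per layer, given by Eq. (6). The phase of the network decides whether these contributions accumulate or saturate. Our proofs use the oddness of $\phi$ and the presence of biases. Other activations, and the scale $l\asymp\epsilon^{-2}$ at criticality, are not treated here.

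---

# Supplemental Material

## I. Conventions and tools

Let $\mathbf x^1,\mathbf x^2,\dots$ be independent inputs. The norm $\|\cdot\|_p$ is taken over the inputs and the network. The expectation $\mathbb E_l$ conditions on the inputs and the first $l$ layers, and it commutes with $\langle\cdot\rangle$.

We write $Y=\mathcal O(a)$ if $\|Y\|_p\le C_pa$ for all $p\ge2$, and reserve $O(a)$ for deterministic bounds. The constants $c,C>0$ and $\theta<1$ may change from line to line. They do not depend on $N$, $R$ or the layer. A smooth function is *tame* if it and each of its derivatives have polynomial bounds with the same uniformity.

We use Khintchine's inequality, Lindeberg's replacement method, and the following facts.

**(T1)** For a centered Gaussian vector and a tame $f$, the mean $\mathbb Ef$ is smooth in the covariance, up to the boundary of the positive cone. Its derivative in the direction $H$ is $\frac12\sum H_{ab}\mathbb E\,\partial_a\partial_bf$ [12].

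**(T2)** If $\mathbb E[\xi\mid Y]=0$ and $p\ge2$, then $\|Y+\xi\|_p^2\le\|Y\|_p^2+(p-1)\|\xi\|_p^2$ [13].

**(T3)** A smooth, centered, even function $\xi$ of a standard Gaussian vector satisfies $\|\xi\|_p\le C_p\||\nabla^2\xi|_{\rm HS}\|_p$. This is the Gaussian $L^p$ Poincaré inequality applied twice, using $\mathbb E\nabla\xi=0$ [14].

**(T4)** Let two jointly Gaussian centered vectors have largest canonical correlation $\varrho$. Even functions $H,H'$ of the respective vectors satisfy $|\operatorname{Cov}(H,H')|\le\varrho^2\|H\|_2\|H'\|_2$. This is Gebelein's inequality [15] in the absence of Hermite components of degree one.

## II. Analysis at large width and depth

### A. The mean-field iteration

Put $\Psi(s)=\mathbb E\,\phi(\sqrt s\,y)^2$ and $\lambda_l=g^2\Psi'(s_l)$. For centered Gaussians $z,z'$ with variance $s$ and covariance $s-v$, put

$$
\kappa(s,v)=\tfrac12\mathbb E\big(\phi(z)-\phi(z')\big)^2=v\,m(s,v).
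$$

We work on the compact set $\sigma_b\le s\le\sigma_b+g^2\max(K_0,\|\phi\|_\infty^2)$, $0\le v\le2s$. Then $K_l=\kappa(s_l,v_l)$. The convergence statements in the next lemma are essentially known [9].

**Lemma 1.**

(a) $s_l\to s_*$ geometrically. The limit $\lambda_*$ of $\lambda_l$ satisfies $\lambda_*<1$ and $\lambda_*^2<\chi$. For large $l$, all secant slopes of $g^2\Psi$ based at $s_l$ lie in $[0,\theta]$.

(b) The function $m$ is smooth and positive, and $\kappa$ increases in $v$. We have $\partial_vm<0$ for $v\le s$, and $m(s,v)\le m(s,s)$ for $v\ge s$. Moreover $0<\eta_l<1$ and $1-\eta_l\asymp v_l$.

(c) If $\chi\le1$, then $v_l\to0$ and $K_l/K_{l-1}\to\chi$. If $\chi=1$, then $\eta_l=1-1/l+O(l^{-2}\log l)$. If $\chi>1$, then $v_l\to v_*>0$.

(d) Uniformly in $N$ and $R$, we have $\nu_l\asymp\epsilon^2$ and $\nu_l/\nu_*\to1$. As $\rho\to0$, $F_l(\rho)/\rho^2\to\eta_l^2$ uniformly in $l$.

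*Proof.* (a) Concavity gives $0<s\Psi'(s)=\mathbb E[z\phi\phi']\le\Psi(s)$. Hence $\sigma_b+g^2\Psi(s)$ increases, and its ratio to $s$ strictly decreases. It therefore has a unique fixed point $s_*$, which attracts every orbit, and $\lambda_*\le1-\sigma_b/s_*$. Secant slopes based at $s_*$ lie in $(0,1)$, and compactness gives the uniform bound at nearby base points.

Since $\phi'^2$ decreases in $|z|$, we have $\mathbb E[z^2\phi'^2]\le s\,\mathbb E\phi'^2$. The Cauchy–Schwarz inequality then gives $\lambda_*^2\le(1-\sigma_b/s_*)\chi$.

(b) By (T1), $\partial_v\kappa=\mathbb E\,\phi'(z)\phi'(z')>0$, and $m=\int_0^1\partial_v\kappa(s,tv)\,dt$. Let $a_k(s)$ be the normalized Hermite coefficients of $\phi(\sqrt s\,\cdot)$. With $\varrho=1-v/s$,

$$
m(s,v)=\frac1s\sum_{k\ \rm odd}a_k(s)^2\,(1+\varrho+\dots+\varrho^{k-1}).
$$

Some $a_k$ with $k\ge3$ is nonzero, and the bracket is at most one for $\varrho\le0$. This proves the claims about $m$. Finally, $\eta_l=v\,\partial_v\kappa/\kappa=1+v\,\partial_vm/m$ at $(s_l,v_l)$.

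(c) We have $v_{l+1}/v_l=K_l/K_{l-1}=g^2m(s_l,v_l)$ and $g^2m(s_*,0)=\chi$. For $\chi<1$, part (b) gives geometric decay.

For $\chi=1$, it gives $v_{l+1}\le v_l-cv_l^2+C\theta^l$, so $v_l\to0$. With $c_*=-g^2\partial_vm(s_*,0)>0$,

$$
1/v_{l+1}=(1+O(\theta^l))/v_l+c_*+O(v_l).
$$

This yields successively $1/v_l=O(l)$, $1/v_l\sim c_*l$, and $1/v_l=c_*l+O(\log l)$. Now use $1-\eta_l=c_*v_l+O(v_l^2+\theta^l)$.

For $\chi>1$, the ratio $v_{l+1}/v_l$ is bounded below, and it exceeds one when $v_l$ is small and $l$ is large. Hence $\liminf v_l>0$. The upper and lower limits of $v_l$ are fixed points of the increasing map $g^2\kappa(s_*,\cdot)$. By (b), this map has only one fixed point in $(0,s_*]$.

(d) By (T1), the covariance in (6) equals $v\rho\int_0^1\mathbb E^{(t\rho)}[\phi'(z)\phi'(z')]\,dt$, where $\mathbb E^{(t\rho)}$ averages over $y,y'$ with correlation $t\rho$. Hence $F(\rho)/\rho^2$ extends to a continuous positive function on the compact set $0\le v\le s-\sigma_b$, $|\rho|\le1$. It equals $\eta^2$ at $\rho=0$. The same representation shows that $\gamma$ is continuous and positive. Setting $v=0$ gives (11). ∎

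Fix a last layer $L$ and put $\Pi_j=\prod_{j<l\le L}\eta_l$. Then

$$
P_L=\Pi_0^2P_0+\sum_{j=1}^L\Pi_j^2\nu_j .
$$

By Lemma 1, $\sum_j\Pi_j^2$ is asymptotic to $L$, $L/3$ and $(1-\eta_*^2)^{-1}$ in the three phases. At criticality this uses $\Pi_j=(1+o(1))j/L$ as $j\to\infty$, uniformly in $L\ge j$. Assumption (4) gives $P_0\le C\epsilon^2$, by (S4) below. The Corollary therefore follows from Theorem 1.

Set $n_L=L$ if $\chi\le1$ and $n_L=1$ otherwise, and put $\delta=\epsilon\sqrt{n_L}$. We record

$$
P_L\asymp\delta^2,\qquad \sum_j\Pi_j\le Cn_L,\qquad \sum_j\Pi_jv_j\le C\sum_j(\Pi_j-\Pi_{j-1})\le C. \tag{S1}
$$

### B. Fluctuations created by one layer

Take deterministic vectors $\mathbf e_0,\dots,\mathbf e_N$ of a fixed dimension, with $|\mathbf e_0|\le C$. Put

$$
Z_i=N^{-1/2}\sum_{\mu=1}^Nw_{i\mu}\mathbf e_\mu+b_i\mathbf e_0,\qquad G=\frac1N\sum_{\mu=1}^N\mathbf e_\mu\mathbf e_\mu^{\rm T}.
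$$

Let $f,\tilde f$ be tame and even. Define $\Gamma(\rho)=\operatorname{Cov}(f(Z),\tilde f(Z'))$, where $Z,Z'$ come from two rows with entrywise correlation $\rho$ and independent biases. A superscript $\circ$ indicates Gaussian weights, with $G$ replaced by a positive semidefinite matrix $G^\circ$.

**Lemma 2.**

(a) The variable $\xi=\frac1N\sum_i[f(Z_i)-\mathbb Ef(Z_i)]$ satisfies $\|\xi\|_p\le B\epsilon$. Here $B$ is bounded by a polynomial in $\frac1N\sum|\mathbf e_\mu|^2$, depending on $p$.

(b) With $\Theta=\|G-G^\circ\|+1/N$,

$$
|\mathbb Ef-\mathbb E^\circ f|\le B\Theta,\qquad |\Gamma(\rho)-\Gamma^\circ(\rho)|\le B\rho^2\sqrt\Theta.
$$

Here $B$ is bounded by a polynomial in $\frac1N\sum|\mathbf e_\mu|^4$ and $\|G^\circ\|$.

*Proof of (a), continuous weights.* More generally, let $Y_i$ be jointly Gaussian centered vectors with $\|\operatorname{Cov}(Y_i,Y_k)\|\le B|R_{ik}|$. Put $\xi=\frac1N\sum a_i[f(Y_i)-\mathbb Ef(Y_i)]$. In standard Gaussian coordinates, (3) gives

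$$
|\nabla^2\xi|_{\rm HS}^2\le\frac B{N^2}\sum_{i,k}R_{ik}^2\,|a_i\nabla^2f(Y_i)|\,|a_k\nabla^2f(Y_k)|\le\frac{B\epsilon^2}N\sum_ia_i^2|\nabla^2f(Y_i)|^2 .
$$

By (T3) and Minkowski's inequality,

$$
\|\xi\|_p\le B\epsilon\Big(\frac1N\sum a_i^2\Big)^{1/2}. \tag{S2}
$$

*Proof of (a), binary weights.* Two independent columns $w,w'$ satisfy

$$
\Big\|\frac1N\sum_ia_iw_iw_i'\Big\|_p\le C_p\epsilon\Big(\frac1N\sum a_i^2\Big)^{1/2}. \tag{S3}
$$

To see this, write $\boldsymbol\zeta$ as $\tilde{\boldsymbol\zeta}\sim\mathcal N(0,\Sigma-\underline cI)$ plus independent noise. Given $\tilde{\boldsymbol\zeta},\tilde{\boldsymbol\zeta}'$, the products $w_iw_i'$ are independent, with means $\operatorname{erf}(\tilde\zeta_i/\sqrt{2\underline c})\operatorname{erf}(\tilde\zeta_i'/\sqrt{2\underline c})$. Hoeffding's inequality bounds the deviations from these means, since $N^{-1/2}\le\epsilon$. Equation (S2) bounds the weighted sum of the means, since $|\Sigma_{ik}|\le\frac\pi2|R_{ik}|$.

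Let $\mathsf D_\mu$ subtract the average over the independent variable $\mu$, which is a column or a bias. Exposing the variables one at a time and using (T2) gives

$$
\|\xi\|_p^2\le C_p\sum_\mu\|\mathsf D_\mu\xi\|_p^2 .
$$

The biases contribute at most $B/N$.

For a column $\mu$, the mean of $f(Z_i)$ given that column is an even function of $w_{i\mu}=\pm1$, and so is constant. Exposing this column first, we can repeat the argument:

$$
\|\mathsf D_\mu\xi\|_p^2\le C_p\sum_{\mu'\ne\mu}\|\mathsf D_{\mu'}\mathsf D_\mu\xi\|_p^2 .
$$

If $\mu'$ is a bias, the norm on the right is at most $B|\mathbf e_\mu|N^{-3/2}$. If it is a column, then exactly

$$
\mathsf D_{\mu'}\mathsf D_\mu\xi=\frac1N\sum_ia_iw_{i\mu}w_{i\mu'} .
$$

Each $a_i$ is a mixed second difference of $f$. It is independent of both columns and satisfies $\|a_i\|_p\le B|\mathbf e_\mu||\mathbf e_{\mu'}|/N$. Applying (S3) conditionally and summing the squares proves (a).

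*Proof of (b).* Replace the pairs of weights, one column at a time, by Gaussian pairs with the same correlation. Moments through order three agree, so the total error is at most $B/N$. Then move $G$ to $G^\circ$ using (T1). This proves the first bound, and also $|\Gamma-\Gamma^\circ|\le B\Theta$ on $[-1,1]$.

Averaged over its bias, $f(Z)$ is an even function of the row. Its Walsh or Hermite expansion gives $\Gamma(\rho)=\sum_{k\ge1}a_k\rho^{2k}$ with $\sum|a_k|\le B$, and likewise for $\Gamma^\circ$. Hence

$$
\Gamma(\rho)-\Gamma^\circ(\rho)=a\rho^2+O(B\rho^4).
$$

We may assume $\Theta\le1$. Evaluating at $\rho^2=\sqrt\Theta$ gives $|a|\le B\sqrt\Theta$, which settles the range $\rho^2\le\sqrt\Theta$. In the remaining range, $\Theta\le\rho^2\sqrt\Theta$. ∎

### C. Iteration of the overlaps across layers

Write $S_l(\mathbf x)=|\mathbf h^l(\mathbf x)|^2/N$. For two independent inputs, define

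$$
\begin{aligned}
X_l&=1+\beta_l=\frac{|\mathbf h^l(\mathbf x)-\mathbf h^l(\mathbf x')|^2}{2NK_l}, & \omega_l&=\frac{|S_l(\mathbf x)-S_l(\mathbf x')|}{\sqrt{K_l}},\\
\alpha_l&=\frac{S_l(\mathbf x)+S_l(\mathbf x')}2-S_l, & \Delta_l&=|S_l(\mathbf x)-S_l|+|S_l(\mathbf x')-S_l|.
\end{aligned}
$$

Introduce the normalized differences and their overlaps,

$$
\mathbf d_l^a=\frac{\mathbf h^l(\mathbf x^{2a-1})-\mathbf h^l(\mathbf x^{2a})}{\sqrt{2K_l}},\qquad V_l^{ab}=\frac{\mathbf d_l^a\cdot\mathbf d_l^b}N,\qquad t_l=V_l^{12}.
$$

Each difference has input mean zero and covariance $\mathbf C^l/K_l$. Therefore

$$
\langle X_l\rangle=\frac{\operatorname{tr}\mathbf C^l}{NK_l},\qquad \langle t_l^2\rangle=\frac{\operatorname{tr}[(\mathbf C^l)^2]}{N^2K_l^2}. \tag{S4}
$$

For a function $Q$ of two inputs, put $[Q]=\frac12(Q^{14}+Q^{23}-Q^{13}-Q^{24})$, where the superscripts name the inputs. Polarization gives $t_l=[\beta_l]$. The bracket annihilates sums of functions of one input, so $[\alpha_l]=0$.

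Finally, put $\xi_0=t_0$ and $\xi_l=t_l-\mathbb E_{l-1}t_l$.

**Lemma 3.** *Let $L\le T\epsilon^{-2}$ with $T$ fixed if $\chi\le1$, and let $L\le\epsilon^{-A}$ if $\chi>1$. For $l\le L$, the variables $\Delta_l,\omega_l,\xi_l$ are $\mathcal O(\epsilon)$, and $\beta_l=\mathcal O(\delta)$. Moreover,*

$$
t_L=\sum_{j=0}^L\Pi_j\xi_j+\mathcal O(\delta^2). \tag{S5}
$$

*Proof.* **Step 1: bounded depth.** Consider the Gram matrix of the activities, normalized by $N$. By Lemma 2, its conditional mean is the Gaussian mean-field map of the previous Gram matrix, up to $\mathcal O(1/N)$. Its fluctuation is $\mathcal O(\epsilon)$. By (T1), the map has bounded derivatives.

Induction from (4) shows that the diagonal entries are $S_l+\mathcal O(\epsilon)$ and the other entries are $S_l-K_l+\mathcal O(\epsilon)$. Expand the map to first order about these values. In $t_l$ the contributions of the diagonal entries cancel. The derivative in the off-diagonal entry is $\eta_lK_l/K_{l-1}$. Hence

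$$
t_l=\eta_lt_{l-1}+\xi_l+\mathcal O(\epsilon^2). \tag{S6}
$$

This proves the lemma at bounded depth. We may now assume that $\epsilon$ is small, and start from a large fixed layer $l_0$.

**Step 2: the chaotic phase.** For two inputs, the Jacobian of the map at its limit point is triangular, with eigenvalues $\lambda_*,\lambda_*,\eta_*<1$. In a suitable norm, the map thus contracts a neighborhood of that point.

Stop the process when its deviation from the mean-field orbit first exceeds a small constant. Up to and including this layer, the $L^p$ norm of the deviation obeys $u_l\le\theta u_{l-1}+C_p\epsilon$. The probability of stopping by layer $L$ is therefore at most $C_pL\epsilon^p$ for every $p$.

Activities are bounded, so the unstopped deviation is also $\mathcal O(\epsilon)$. Since $K_l$ is bounded below, (S6) holds uniformly in $l$. Summing it gives (S5).

**Step 3: one layer when $\chi\le1$.** Unprimed variables refer to layer $l-1$ and primed variables to layer $l>l_0$. Write $s=s_l$ and $v=v_l\le\sigma_b$. The symbol $\mathsf n$ denotes any variable with $\mathbb E_{l-1}|\mathsf n|^p\le C_p\epsilon^p$ almost surely, for all $p$. Boundedness of the activities gives $\Delta\le C$ and $\omega\le C\sqrt X$.

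Let $z_\pm$ be the half sum and half difference of a neuron's pre-activations for the two inputs. Put $\hat K=K_{l-1}X$, and consider

$$
f_1=\phi(z_++z_-)^2-\phi(z_+-z_-)^2,\qquad f_2=\tfrac12\big(\phi(z_++z_-)-\phi(z_+-z_-)\big)^2 .
$$

The function $f_k$ is even and vanishes to order $k$ at $z_-=0$. Hence $f_k/\hat K^{k/2}$ is tame in the variables $(z_+,z_-/\sqrt{\hat K})$. By Lemma 2(a), the layer average of $f_k$ fluctuates by $\hat K^{k/2}\mathsf n$. If $\hat K=0$, it vanishes.

The Lindeberg error has the same scale. Column $\mu$ enters $z_\pm$ with coefficients $e_\mu^\pm/\sqrt N$, where $|e_\mu^\pm|\le C$ and $\frac1N\sum(e_\mu^-)^2=g^2\hat K/2$. The fourth derivative of $f_k$ in that weight is at most $CN^{-2}(|z_-|+|e_\mu^-|)^k$. The total replacement error is thus $O(\hat K^{k/2}/N)$.

Combining these bounds with Lemmas 1 and 2(a), we obtain

$$
\begin{gathered}
\Delta'\le\theta\Delta+\mathsf n,\qquad \alpha'=\lambda_l\alpha+\xi^\alpha+O(\Delta^2+1/N),\\
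\omega'\le\theta(1+C\Delta)\,\omega+\sqrt X\,\mathsf n,
\end{gathered}\tag{S7}
$$

where $\xi^\alpha=\alpha'-\mathbb E_{l-1}\alpha'=\mathsf n$. The last inequality uses $\lambda_l\sqrt{K_{l-1}/K_l}\to\lambda_*/\sqrt\chi<1$. In particular, $\Delta_l=\mathcal O(\epsilon)$.

At fixed variances of $z_\pm$, the Gaussian mean of $f_2$ is an even function of $\operatorname{Cov}(z_+,z_-)$, with bounded second derivative. This covariance has modulus $g^2\sqrt{K_{l-1}}\,\omega/4$. The Gaussian mean is therefore $\kappa(\bar s,vX)+O(K_{l-1}\omega^2)$, where $\bar s=s+g^2\alpha$.

Define $Y$ and $\tilde\eta$ by

$$
Y=\frac{\kappa(\bar s,vX)}{\kappa(\bar s,v)}=1+\tilde\eta\beta,\qquad 1-\tilde\eta=vX\,\frac{m(\bar s,v)-m(\bar s,vX)}{(vX-v)\,m(\bar s,v)},
$$

extended by continuity at $X=1$. The last fraction is bounded and Lipschitz in $(\bar s,vX)$. With Lemma 1(b), this gives

$$
0\le\tilde\eta\le1,\qquad Y\le(1+Cv)X,\qquad |\tilde\eta-\eta_l|\le Cv(\Delta+|\beta|). \tag{S8}
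$$

Put $c_l=g^2\partial_sm(s,v)/m(s,v)$, so that $\kappa(\bar s,v)/K_l=1+c_l\alpha+O(\Delta^2)$. We arrive at

$$
X'=Y(1+c_l\alpha)+\xi^X+O(\omega^2+\Delta^2X+X/N), \tag{S9}
$$

where $\xi^X=X'-\mathbb E_{l-1}X'=X\mathsf n$.

**Step 4: weighted moments.** After enlarging $l_0$ and $\theta$, Eqs. (S7)–(S9) imply

$$
\Delta'\sqrt{X'}\le\theta(1+C\Delta)\,\Delta\sqrt X+C\omega+\sqrt X\,\mathsf n .
$$

Choose $\Lambda$ with $\Lambda(1-\theta)\ge C$. Since $\Delta$ and $\Delta'$ are bounded, $e^{\Lambda\Delta'}\le e^{\Lambda\theta\Delta}+\mathsf n$. This weight absorbs the factors $1+C\Delta$:

$$
\begin{aligned}
e^{\Lambda\Delta'}\omega'&\le\theta e^{\Lambda\Delta}\omega+\sqrt X\,\mathsf n,\\
e^{\Lambda\Delta'}\Delta'\sqrt{X'}&\le\theta e^{\Lambda\Delta}\Delta\sqrt X+C\omega+\sqrt X\,\mathsf n .
\end{aligned}
$$

Fix $p$ and put $B_l=1+\max_{l_0\le j\le l}\|X_j\|_p$, which is finite. Iterating the two inequalities in $L^{2p}$ gives

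$$
\|\omega_l^2\|_p+\|\Delta_l^2X_l\|_p\le C\epsilon^2B_l,\qquad \|\Delta_lX_l\|_p\le C\epsilon B_l. \tag{S10}
$$

**Step 5: removal of the linear term.** The term $c_l\alpha$ in (S9) is too large to sum absolutely. We remove it with a corrector, as in the perturbed test function method [16]. Let $(\pi_l)$ be the bounded solution of $\pi_{l-1}=c_l+\lambda_l\pi_l$, which exists because $\lambda_l\le\theta$. Put

$$
\hat\beta_l=X_l(1+\pi_l\alpha_l)-1 .
$$

Multiply (S9) by $1+\pi_l\alpha'$, insert (S7), and use $Y=\tilde\eta X+1-\tilde\eta$. The result is

$$
\hat\beta'=\tilde\eta\hat\beta+(1-\tilde\eta)\pi_{l-1}\alpha+\big(\xi^X+\pi_lY\xi^\alpha\big)+\mathsf r, \tag{S11}
$$

where $|\mathsf r|\le C\omega^2+CX(\Delta^2+\mathsf n^2)$. By (S10), $\|\mathsf r\|_p\le C\epsilon^2B_{l-1}$.

The first two terms of (S11) form a convex combination, so the square of their sum is at most $\hat\beta^2+C\alpha^2$. The term in parentheses is a martingale difference. By (T2),

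$$
\|\hat\beta_l\|_p\le\big(\|\hat\beta_{l-1}\|_p^2+C\epsilon^2B_{l-1}^2\big)^{1/2}+C\epsilon^2B_{l-1}.
$$

Since $l\epsilon^2\le T$, iteration and the Cauchy–Schwarz inequality give

$$
\|\hat\beta_l\|_p^2\le C\epsilon^2\sum_{l_0\le j<l}B_j^2 .
$$

Also $\|X_l\|_p\le1+\|\hat\beta_l\|_p+C\epsilon B_l$. For small $\epsilon$ it follows that $B_l^2\le C+C\epsilon^2\sum_{j<l}B_j^2$. Gronwall's inequality yields $B_l\le C$. Thus $\beta_l=\mathcal O(\delta)$, while $\omega_l$ and $\xi_l=[\xi^X]$ are $\mathcal O(\epsilon)$.

**Step 6: the overlap.** By (S8), replacing $\tilde\eta$ by $\eta_l$ in (S11) costs $\mathcal O(v_l\delta^2)$. Apply the bracket, which annihilates $\alpha$ and $\xi^\alpha$:

$$
[\hat\beta_l]=\eta_l[\hat\beta_{l-1}]+\xi_l+\pi_l\big[(Y-1)\xi^\alpha\big]+\mathcal O(\epsilon^2+v_l\delta^2).
$$

The third term is a martingale difference of size $\mathcal O(\epsilon\delta)$. Also $[\hat\beta_l]=t_l+\pi_l[\alpha_l\beta_l]=t_l+\mathcal O(\epsilon\delta)$. Summing with (T2) and (S1), and using Step 1 up to $l_0$, proves (S5). ∎

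### D. Proof of Theorem 1

By (S1) we may assume that $\delta$ is small, so Lemma 3 applies. It remains to evaluate the input average of the square of (S5) in a typical network.

**Noise statistics.** At layer $j\ge1$, describe each of the input pairs $a=1,\dots,4$ by two coordinates of a neuron. These are the half sum $z^a$ of its pre-activations, and $y^a=N^{-1/2}\sum_\mu w_{i\mu}d^a_{j-1,\mu}$. Its normalized difference is

$$
d^a=\frac{y^a}{2\sqrt{m(s_j,v_j)}}\int_{-1}^1\phi'\big(z^a+t\sqrt{v_j/2}\,y^a\big)\,dt. \tag{S12}
$$

This function is tame, odd in $y^a$ and even in $z^a$. Since $|d^a|\le C|y^a|$, Khintchine's inequality and Lemma 3 show that each entry of $\mathbf d_j^a$ is $\mathcal O(1)$. For $j=0$ this follows from (4). Hence Lemma 2 applies conditionally, with $B=\mathcal O(1)$.

Let $G^\circ$ describe the reference model in which the eight pre-activations equal $u+\sqrt{v_j}\,y$, with a common $u$ and eight independent copies of $y$. Lemma 3 gives $G-G^\circ=\mathcal O(\delta)$. For the entries mixing $z^a$ and $y^b$, this follows from

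$$
2\,\mathbf h\cdot(\mathbf h'-\mathbf h'')=|\mathbf h'|^2-|\mathbf h''|^2-|\mathbf h-\mathbf h'|^2+|\mathbf h-\mathbf h''|^2. \tag{S13}
$$

Put $f=d^1d^2$ and $\tilde f=d^3d^4$. Then $t_j$ is the layer average of $f$. Tildes will denote the corresponding quantities for inputs $5,\dots,8$.

In the reference model, take two rows with correlation $\rho$ and condition on $(u,u')$. The four pairs are then independent and centered. For each pair, the covariance between the two rows is the covariance in (6) divided by $K_j$, which is $O(|\rho|)$. Therefore

$$
\Gamma^\circ_{f,f}=F_j,\qquad \Gamma^\circ_{f,\tilde f}=0,\qquad \Gamma^\circ_{f\tilde f,f\tilde f}(\rho)=O(\rho^4).
$$

For a single row, $\operatorname{Var}^\circ f=\gamma_j$ and $\operatorname{Cov}^\circ(f,\tilde f)=0$. Summing Lemma 2(b) over pairs of rows gives

$$
\mathbb E_{j-1}\xi_j^2=\nu_j+\mathcal O(\epsilon^2\sqrt\delta),\qquad \mathbb E_{j-1}\xi_j\tilde\xi_j=\mathcal O(\epsilon^2\sqrt\delta). \tag{S14}
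$$

We also have $\mathbb E_{j-1}f\tilde f=\mathcal O(\delta^2)$. The Lindeberg error is $\mathcal O(1/N)$, and the Gaussian mean vanishes at $G^\circ$ together with its first derivatives. Indeed, the two derivatives in (T1) leave some factor $d^a$ untouched. That factor is odd in $y^a$, which is independent of all other coordinates in the reference model.

**Self-averaging of one layer.** Let $\mathcal C$ be the input average of the product of $d^1$ at two neurons. Then $\mathcal C^2$ is the input average of the product of $f$ at these neurons, and $\mathcal C^4$ is that of the product of $f\tilde f$. For rows with correlation $\rho$, the preceding estimates give

$$
\mathbb E\,\mathcal C^4=\mathbb E\big\langle(\mathbb E_{j-1}f\tilde f)^2+\Gamma_{f\tilde f,f\tilde f}(\rho)\big\rangle\le C\big(\delta^4+\rho^2\sqrt\delta+\rho^4\big).
$$

Write $\langle\xi_j^2\rangle=N^{-2}\sum_{i,k}H_{ik}$, where

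$$
H_{ik}=\big\langle(f(Z_i)-\mathbb E_{j-1}f)(f(Z_k)-\mathbb E_{j-1}f)\big\rangle .
$$

Expanding the product gives $\mathcal C^2$ and three further terms. In these, one or both rows, with their biases, are replaced by independent copies and averaged. Jensen's inequality and the case $\rho=0$ bound them. Thus

$$
\|H_{ik}\|_2\le C\big(\delta^2+|R_{ik}|\delta^{1/4}+R_{ik}^2\big).
$$

This also holds for $i=k$, since $f=\mathcal O(1)$. By (3), $\frac1N\sum_k\|H_{ik}\|_2\le C\delta^{5/4}$ for every $i$.

Given the earlier layers, $H_{ik}$ is an even function of the Gaussian variables that generate rows $i,k$ and their biases. Since $\Sigma\succeq\underline cI$, (T4) gives

$$
\mathbb E\,|\operatorname{Cov}_{j-1}(H_{ik},H_{i'k'})|\le C\big(R_{ii'}^2+R_{ik'}^2+R_{ki'}^2+R_{kk'}^2\big)\|H_{ik}\|_2\|H_{i'k'}\|_2 .
$$

When the index pairs overlap, this follows from Cauchy–Schwarz. Summing over all four indices yields

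$$
\big\|\langle\xi_j^2\rangle-\mathbb E_{j-1}\langle\xi_j^2\rangle\big\|_2\le C\epsilon\,\delta^{5/4}. \tag{S15}
$$

**Summation over layers.** Put $U_l=\sum_{j\le l}\Pi_j\xi_j$, which is $\mathcal O(\delta)$ by (T2). Then

$$
\langle U_L^2\rangle=\sum_{j=0}^L\Pi_j^2\langle\xi_j^2\rangle+2\sum_{j=1}^L\Pi_j\langle U_{j-1}\xi_j\rangle .
$$

By (4) and (S4), $\langle\xi_0^2\rangle=P_0+O(\epsilon^3)$. The fluctuations in (S15) are martingale differences. By (S1), (S14) and (S15), the first sum is therefore within $C\delta^{9/4}$ of $P_L$ in $L^2$.

The terms of the second sum are martingale differences too, and (S14) gives

$$
\mathbb E\langle U_{j-1}\xi_j\rangle^2=\mathbb E\big\langle U_{j-1}\tilde U_{j-1}\,\mathbb E_{j-1}\xi_j\tilde\xi_j\big\rangle\le C\epsilon^2\delta^{5/2}.
$$

That sum thus has $L^2$ norm at most $C\delta^{9/4}$. With (S5), we conclude that

$$
\big\|\langle t_L^2\rangle/P_L-1\big\|_2\le C\delta^{1/4},\qquad \langle X_L\rangle=1+\mathcal O(\delta).
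$$

Since $D^L=\langle X_L\rangle^2/\langle t_L^2\rangle$ and $P_L\asymp\delta^2$, Eq. (8) follows. ∎

## III. Proof of Theorem 2

Fix $n$ input pairs, and let $V_l$ be their $n\times n$ overlap matrix. Since $\nu_*\asymp\epsilon^2$, Lemma 3 applies at all the depths concerned. At $l_1=\lceil1/\epsilon\rceil$ it gives $V_{l_1}=I+\mathcal O(\sqrt\epsilon)$. From this layer on, $v_l$ and $s_l-s_*$ are smaller than any power of $\epsilon$.

Use primes as in Step 3. Let $\mathbf d_\mu\in\mathbb R^n$ collect the normalized differences at neuron $\mu$. Put $h_\mu=h_\mu^{l-1}(\mathbf x^1)$, $z_i=z_i^l(\mathbf x^1)$ and

$$
\mathbf y_i=N^{-1/2}\sum_\mu w_{i\mu}\mathbf d_\mu,\qquad \mathbf o=\frac gN\sum_\mu h_\mu\mathbf d_\mu,\qquad \psi=\frac{g\phi'}{\sqrt\chi}.
$$

By (S13), $\mathbf o=\mathcal O(\epsilon)$. The pre-activations of all inputs lie within $\mathcal O(\sqrt{v_l})$ of $z_i$. Hence (S12) gives, up to $\mathcal O(\epsilon^3)$,

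$$
V'=\frac1N\sum_i\psi(z_i)^2\,\mathbf y_i\mathbf y_i^{\rm T},\qquad \mathbf o'=\frac gN\sum_i\phi(z_i)\psi(z_i)\,\mathbf y_i .
$$

### A. Drift and covariance

All means and covariances in this subsection are conditional on layer $l-1$. We claim that

$$
\mathbb EV'=(1+\sigma)V+c_1\mathbf o\mathbf o^{\rm T}+\mathcal O(\epsilon^3),\qquad \mathbb E\mathbf o'=\theta_*\mathbf o+\mathcal O(\epsilon^2). \tag{S16}
$$

Here $\theta_*=\lambda_*/\sqrt\chi<1$, and $\sigma$ is a bounded predictable scalar of the form

$$
\sigma=c_2\big(S_{l-1}(\mathbf x^1)-S_{l-1}\big)+\mathcal O(\epsilon^2),
$$

with real constants $c_1,c_2$.

*Continuous weights.* Gaussian integration by parts gives

$$
\mathbb E[f(z)\mathbf y]=\mathbb Ef'\,\mathbf o,\qquad \mathbb E[f(z)\mathbf y\mathbf y^{\rm T}]=\mathbb Ef\,V+\mathbb Ef''\,\mathbf o\mathbf o^{\rm T}.
$$

Expanding the variance of $z$ about $s_*$ proves (S16).

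*Binary weights.* The $\mathcal O(1/N)$ Lindeberg error suffices for $\mathbf o'$ and for the scalar $\mathbb E\psi^2$. For $V'$, put $e_\mu=gh_\mu/\sqrt N$. Taylor expansion, with the other weights fixed, gives

$$
\mathbb E[w_\mu f(z)]=e_\mu\mathbb Ef'-\tfrac13e_\mu^3\mathbb Ef'''+O(N^{-5/2}).
$$

Applying this twice, we find for $\mu\ne\mu'$ that

$$
\mathbb E[w_\mu w_{\mu'}f]=e_\mu e_{\mu'}\Big(\mathbb Ef''-\tfrac13(e_\mu^2+e_{\mu'}^2)\,\mathbb Ef''''\Big)+O(N^{-5/2}).
$$

Take $f=\psi^2$ and sum against $\mathbf d_\mu\mathbf d_{\mu'}^{\rm T}/N$. The fourth-derivative terms contain a factor $\mathbf o$, apart from a diagonal correction $\mathcal O(N^{-2})$, and so are $\mathcal O(\epsilon/N)$. The remainders sum to $\mathcal O(N^{-3/2})$. Hence

$$
\mathbb E[f\,\mathbf y\mathbf y^{\rm T}]=\mathbb Ef\,V+\mathbb Ef''\Big(\mathbf o\mathbf o^{\rm T}-\frac{g^2}{N^2}\sum_\mu h_\mu^2\,\mathbf d_\mu\mathbf d_\mu^{\rm T}\Big)+\mathcal O(\epsilon^3).
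$$

Apply Lemma 2 one layer earlier. It gives $V=V_{l-2}+\mathcal O(\epsilon)$, and shows that $\frac1N\sum h_\mu^2\mathbf d_\mu\mathbf d_\mu^{\rm T}$ is a constant multiple of $V_{l-2}$ up to $\mathcal O(\epsilon)$. The extra term is thus absorbed into $\sigma$, which proves (S16).

For the covariances, use Lemma 2(b) with $G^\circ=\operatorname{diag}(s_*-\sigma_b,V)$, for which $\Theta=\mathcal O(\epsilon)$. In this reference model the $\mathbf y_i$ are independent of the $z_i$. Wick's formula and (11) give

$$
\begin{aligned}
\operatorname{Cov}(V'^{ab},V'^{cd})&=\nu_*(V^{ac}V^{bd}+V^{ad}V^{bc})+\nu'V^{ab}V^{cd}+\mathcal O(\epsilon^{5/2}),\\
\operatorname{Cov}(\mathbf o')&=\nu''V+\mathcal O(\epsilon^{5/2}).
\end{aligned}\tag{S17}
$$

The numbers $\nu',\nu''$ are deterministic, and they lie in $[0,C\epsilon^2]$ by (S2).

Now set $\hat V=V+c_1(1-\theta_*^2)^{-1}\mathbf o\mathbf o^{\rm T}$. Equations (S16) and (S17) give

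$$
\mathbb E\hat V'=(1+\hat\sigma)\hat V+\mathcal O(\epsilon^{5/2}),\qquad \hat\sigma=\sigma+\frac{c_1\nu''}{1-\theta_*^2}.
$$

Since $\hat V-V=\mathcal O(\epsilon^2)$, the first line of (S17) also holds for $\hat V$.

### B. The diffusion limit

Put $\Xi_l=\sum_{l_1<j\le l}(\hat\sigma_j-\hat\sigma_j^2/2)$ and $W_l=e^{-\Xi_l}\hat V_l$.

The one-input form of (S7) shows that $(1-\lambda_*)\sum_j(S_j(\mathbf x^1)-S_j)$ is a martingale with increments $\mathcal O(\epsilon)$, up to bounded endpoint terms and errors $\mathcal O(\epsilon^2)$ per layer. By Doob's inequality, $\max_l|\Xi_l|$ is bounded in probability. We may therefore stop when $|\Xi_l|$ exceeds a level that tends to infinity slowly.

Until then, the per-layer drift of $W$ is $o(\epsilon^2)$. Its conditional covariance is given by (S17) with $V$ replaced by $W$, up to $o(\epsilon^2)$. Its largest jump tends to zero in every $L^p$.

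Pass to a subsequence on which $\nu'/\nu_*\to\varsigma$, and give each layer the duration $\nu_*$. We use the diffusion approximation theorem [17, Ch. 7, Thm. 4.1]. It states that processes with vanishing jumps and convergent initial values converge in law to the solution of a well-posed martingale problem with continuous coefficients, provided their accumulated drift and covariance approximate those coefficients until exit from each compact set.

Here the limiting problem has $W_0=I$, zero drift, and covariance rate

$$
W^{ac}W^{bd}+W^{ad}W^{bc}+\varsigma W^{ab}W^{cd}.
$$

By Itô's formula, it is solved by

$$
\exp\big(\sqrt\varsigma\,B^0_t-(n+\varsigma)t/2\big)\,\mathbf M_t^{\rm T}\mathbf M_t,
$$

where $B^0$ is an independent Brownian motion. This solution never leaves the open positive cone. The coefficients are smooth and nondegenerate there, so the solution is unique in law, and the theorem applies after localization inside the cone.

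Scalar factors cancel in a ratio of traces. The limit of the ratio is thus the same for every subsequence, and

$$
\frac{\operatorname{tr}(V_l^2)}{(\operatorname{tr}V_l)^2}\ \Longrightarrow\ \mathcal P_{n,\tau}\qquad\text{as }l\nu_*\to\tau. \tag{S18}
$$

The same argument shows that $X_l=V_l^{11}$ is bounded away from zero in probability. So is $\langle X_l\rangle$, because $\Pr(X_l>k\langle X_l\rangle)\le1/k$ for every $k>0$.

### C. From finitely many inputs to the dimension

Given the network, the input pairs are independent and identically distributed. By Lemma 3, the entries of $V_l$ have bounded fourth moments. Hence, uniformly in $N$,

$$
\Big\|\frac{\operatorname{tr}V_l}n-\langle X_l\rangle\Big\|_2+\Big\|\frac{\operatorname{tr}(V_l^2)}{n^2}-\langle t_l^2\rangle\Big\|_2\le\frac C{\sqrt n}.
$$

Together with (S4) and the lower bound on $\langle X_l\rangle$, this gives

$$
\lim_{n\to\infty}\ \limsup_{N\to\infty}\ \mathbb E\left|\frac{\operatorname{tr}(V_l^2)}{(\operatorname{tr}V_l)^2}-\frac1{D^l}\right|=0,
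$$

where both ratios lie in $[0,1]$ and $0/0$ is read as $1$. By (S18), the laws of $\mathcal P_{n,\tau}$ form a Cauchy sequence in Wasserstein distance, and the law of $1/D^l$ converges to their limit. ∎
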